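# Multiclass Affine-Tube Recovery: Exact Parameter Cost and Shared Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei et al. (2026) construct one affine–activation layer that, for each of $K$ classes, preserves all previous exclusions and recovers the competitors lying in a tube. We study how much of this construction the classes can share. For slab-shaped tubes in $\mathbb R^d$, $d\ge3$, the least number of representation parameters that guarantees recovery is exactly $(d-2)K+1$. The lower bound holds for every architecture definable in an o-minimal structure, at any depth and output dimension, and does not count the readouts. With one parameter fewer, some class can be held to an arbitrarily small fraction of its promised gain. For one GELU or SiLU layer, the optimal width lies between $\frac{d-2}{d+1}K$ and $K+O_d(1)$, however many functions define the tubes. In the plane, width $21$ suffices for every $K$. For ReLU, width $K$ is necessary even in the plane, and the tube term of the original bound can be halved but not reduced further.

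## 1 Introduction

A multiclass network computes one representation and attaches an affine readout for each class. How much of that representation must be spent on each class separately?

Wei et al. (2026) give a sufficient answer in terms of the directional linear separability measure (D-LSM),
$$
s(A,B)=1-\frac1{|A|}\min_{H\supseteq A}|B\cap H|,
$$
where $H$ ranges over closed affine halfspaces. Suppose that some competitors admitted by an optimal halfspace for class $k$ lie in a target-free tube defined by $m_k$ affine functions. Their Corollary 3.8 recovers these competitors and preserves all earlier exclusions, for all classes at once. It uses
$$
K+2M\quad\text{neurons},\qquad M:=m_1+\dots+m_K, \tag{1}
$$
and fewer than $d$ more for injectivity. Each class has a private block of neurons. The authors leave coordinate sharing, the width–recovery tradeoff, and broader network modules for future work.

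There is reason to expect substantial sharing. Preservation alone needs only the identity map, and recovery of a slab alone needs only the quadratic monomials. Neither representation has an adjustable parameter. We show that the two requirements together cost exactly $d-2$ parameters per class, plus one overall. The cost arises where the tube crosses the supporting boundary.

The contributions are the following.

- **Exact parameter cost.** In the worst case, $P$ parameters can serve exactly $\min\{K,\lfloor(P-1)/(d-2)\rfloor\}$ classes with slab tubes. Depth, attention and normalization cannot raise this number, even if only a small fraction of the gain is required.
- **Width for smooth gates.** For GELU and SiLU, the term $2M$ in (1) can be replaced by a constant depending on $d$. The term $K$ is necessary up to the factor $(d-2)/(d+1)$. In the plane, both terms can be replaced by $21$.
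- **Width for ReLU.** When all $m_k\ge2$, the optimal width is $M+O(K+d)$.

## 2 Related Work

**Constructive separation and sparsification.** An et al. (2015) separate finite sets with ReLU layers built from convex decompositions, and Troost et al. (2018) extend this to other activations. The $\ell_1$ sparsifiers of Reis and Rothvoss (2026) reduce a tube with constant slack to $O(d)$ functions, which turns (1) into $O(Kd)$. That bound still uses private blocks. Ours is additive in $K$ and a function of $d$, and it comes with a lower bound.

**Sign-rank.** Sign-rank bounds the output dimension of arbitrary feature maps. Bun and Juvekar (2026) prove a bound of $2^{\Omega(d)}$ for intersections of two halfspaces. Hatami et al. (2022) discuss the fixed-dimension problem, whose bounded planar case is a precedent for our planar construction. In fixed dimension, however, the low-crossing argument of Alon et al. (2016) represents $K$ slab classes in dimension $o(K)$. Sign-rank therefore cannot give our linear bound. Our final contradiction is a variant of the polynomial obstruction of Minsky and Papert (1969).

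**Definable architectures.** Sontag (1997) uses o-minimal dimension to bound the parameters needed for shattering, and Kratsios et al. (2026) verify definability for standard architectures. Such parameter counts include the readouts. Here the readouts may have far more parameters than all the tubes together, so we must identify geometric information that no readout can supply.

**Borrowed techniques.** We use the definability of Hausdorff limits (Lion and Speissegger, 2004; van den Dries, 2005). Our normal form adapts the divide-and-differentiate induction of Pólya (1922) and asymptotic integration in Hardy fields (Rosenlicht, 1983). The constructions use finite differences of neurons (Leshno et al., 1993), polynomial approximation of norms (Barvinok, 2003), and gluing by dominant exponentials, as in patchworking (Viro, 2001).

## 3 Shared Recovery: Parameters and Width

### 3.1 Instances and Architectures

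As in Wei et al. (2026), sample collections are finite and counted with multiplicity.

**Definition 3.1 (Recovery instance).** An *instance* consists of $K\ge2$ nonempty classes $A_1,\dots,A_K\subset\mathbb R^d$, with competitors $B_k:=\bigsqcup_{l\ne k}A_l$, and the following data for each $k$:

- a supporting halfspace $\{q_k\le0\}$ of $A_k$ that is optimal for $s(A_k,B_k)$;
- a tube function $D_k=\sum_{j=1}^{m_k}|g_{k,j}|$;
- a radius $0\le\varepsilon_k<\Delta_k:=\min_{A_k}D_k$.

Here $q_k$ and $g_{k,j}$ are affine functions with unit normals. The excluded and recoverable competitors are
$$
E_k:=\{b\in B_k:q_k(b)>0\},\qquad R_k:=\{b\in B_k:q_k(b)\le0,\ D_k(b)\le\varepsilon_k\},
$$
and we require $R_k\ne\varnothing$. The *ratio* of the instance is $\max_k\varepsilon_k/\Delta_k$. A *slab instance* has every $m_k=1$.

The hypothesis of their Corollary 3.8 is that the ratio is below $1$ for ReLU, and below $1/2$ for GELU and SiLU.

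A *readout* of $\Phi:\mathbb R^d\to\mathbb R^h$ is a function $v^\top\Phi+c$. We say that $\Phi$ *recovers* class $k$ if some readout is negative on $A_k$ and positive on $E_k\cup R_k$. This implies the guarantee
$$
\operatorname{gain}_k(\Phi):=s(\Phi(A_k),\Phi(B_k))-s(A_k,B_k)\ \ge\ |R_k|/|A_k|. \tag{2}
$$
Our constructions achieve recovery, while our lower bounds assume only a numerical gain.

**Definition 3.2 (Architecture).** An *architecture with $P$ parameters* is a family $\Phi_\theta:\mathbb R^d\to\mathbb R^h$, $\theta\in\mathbb R^P$, such that $(\theta,x)\mapsto\Phi_\theta(x)$ is definable in an o-minimal expansion of the real field.

This includes every fixed finite composition of arithmetic operations, comparisons, roots, exponentials and the Gaussian distribution function (Speissegger, 1999). It therefore covers ReLU, GELU, SiLU, softmax attention and normalization. As in (1), the architecture is fixed independently of the number of samples, while $\theta$ may depend arbitrarily on the instance.

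### 3.2 The Exact Parameter Cost

**Theorem 3.3 (Parameter–recovery tradeoff).** *Let $d\ge3$, $K\ge2$, $P\ge1$, and*
$$
J:=\min\left\{K,\left\lfloor\frac{P-1}{d-2}\right\rfloor\right\}.
$$

*(a) Some architecture with $P$ parameters can simultaneously recover any $J$ prescribed classes of any slab instance.*

*(b) For every architecture with $P$ parameters and all $\gamma,\eta\in(0,1)$, there is a slab instance of ratio at most $\eta$ such that, for every $\theta$, at most $J$ classes satisfy*
$$
\operatorname{gain}_k(\Phi_\theta)\ge\gamma\,|R_k|/|A_k|.
$$

*In particular, guaranteeing (2) for all classes of all slab instances takes exactly $(d-2)K+1$ parameters.*

To see the source of the count, consider a thin slab around $g=0$ and the *ridge* $Z=\{q=g=0\}$. Near a generic point, the readouts of an architecture split asymptotically into finitely many blocks with different growth rates. Where one block dominates, a magnified readout is a polynomial, and polynomials cannot perform the required recovery. The ridge must therefore follow a surface on which dominance changes.

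A readout can select among these surfaces, but the representation fixes their normals. Codimension-two flats have $2(d-1)$ degrees of freedom, and those following a given normal field have at most $d$. The representation must supply the other $d-2$. Appendices B and C make this argument precise.

Positive thickness is essential. Suppose $\varepsilon_k=0$, and shift $q_k$ slightly so that it is negative on $A_k$. Then the cubic $c+q_kg_{k,1}^2$ recovers class $k$ for small $c>0$, with no representation parameters.

### 3.3 Width of a GELU or SiLU Layer

Let $W_\rho(d,K)$ be the least $h$ such that every instance of ratio below $1/2$ admits an injective affine $T:\mathbb R^d\to\mathbb R^h$ for which $\rho\circ T$ satisfies (2) for all $k$. The numbers $m_k$ are unrestricted.

**Theorem 3.4 (Shared smooth layers).** *Let $\rho$ be GELU or SiLU. Then $W_\rho(2,K)\le21$ for every $K$. For $d\ge3$,*
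$$
\frac{(d-2)K+1}{d+1}\ \le\ W_\rho(d,K)\ \le\ K+\binom{3d}{d}-1.
$$
*For $d=3$, the upper bound improves to $K+9$.*

As $K\to\infty$, the width per class thus tends to zero in the plane, and is asymptotically between $1-3/(d+1)$ and $1$ in higher dimensions. The lower bound follows from Theorem 3.3, because a layer of width $h$ has $h(d+1)$ parameters. The upper bounds use the negative tails of the activations to simulate exponentials; see Appendices D.1–D.3.

### 3.4 Width of a ReLU Layer

**Theorem 3.5 (Shared ReLU layers).** *Let $d\ge2$. On every instance, an injective affine map of width*
$$
\max\{d,\ M+K+\min\{K,d\}\}
$$
*followed by ReLU can recover all classes. Conversely, for any $m_1,\dots,m_K\ge2$, some instance requires width at least $M+K/2$ to satisfy (2) for all $k$. Some slab instance of ratio $0$ requires width at least $K$.*

In the plane, the last instance needs $K$ ReLU neurons but at most $21$ GELU or SiLU neurons. Appendix D.4 contains the proof.

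## 4 Conclusion

Preserving exclusions while recovering a slab has an exact per-class cost that no definable architecture avoids. For GELU and SiLU, the one anchor neuron per class in the affine-tube construction is close to necessary in high dimension, while the tube neurons can be replaced by a common block. For ReLU, each tube function can require its own neuron.

## A Limitations and Future Directions

**Remaining gaps.** The exact parameter count concerns slabs. For arbitrary tubes of ratio below $1/2$, the lower bound still applies, and the features of Appendix D.2 use $(d-1)K+1$ parameters. We do not close this gap or determine the exact leading constant in Theorem 3.4.

**Sample size and precision.** The lower bound uses a limiting argument and gives no explicit size for the hard instance. The constructions use unrestricted real weights and give no uniform margin. No claim is made about training.

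## B Limits of Definable Representations

### B.1 Conventions and Limit Codes

Fix an architecture $\Phi$ with $P$ parameters. We work in the o-minimal structure $(\mathbb R,<,+,\cdot,\Phi)$, whose language is countable. *Definable* now means without constants, and *$S$-definable* allows constants from $S$.

We use $C^r$ cell decomposition, definable choice, and the following standard facts (van den Dries, 1998; Pillay, 1988). Let $\dim(x/S)$ be the least dimension of an $S$-definable set containing the tuple $x$, and let $\dim x:=\dim(x/\varnothing)$. Then
$$
\dim(x,y/S)=\dim(x/S,y)+\dim(y/S). \tag{3}
$$
A point $z$ of an $S$-definable flat $Z$ is *generic in $Z$ over $S$* if $\dim(z/S)=\dim Z$. In that case, every $S$-definable subset of $Z$ containing $z$ contains a relative neighborhood of $z$. If $S$ is countable, almost every point of $Z$ is generic.

**Theorem B.1 (Hausdorff limits; van den Dries, 2005; see also Lion and Speissegger, 2004).** *Let $(X_\theta)_{\theta\in\mathbb R^P}$ be a definable family of nonempty compact subsets of a cube. Its closure in the Hausdorff metric is a definable family $(Y_b)_{b\in\mathcal B}$. For an injective parametrization, $\dim\mathcal B\le P$, and the indices of sets outside the original family form a set of dimension at most $P-1$. If all $X_\theta$ have dimension at most $j$, so do all $Y_b$.*

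Being the closure is a first-order property, so definable choice provides an injective parametrization without constants. We fix one for each family and call $b$ the *code* of $Y_b$.

Let $(\theta_n)$ be any parameter sequence. There are countably many definable families as above. After passing to a diagonal subsequence, $X_{\theta_n}$ converges for each of them. Let $S$ be the countable set of all coordinates of the codes of these limits. Passing to further subsequences does not change $S$.

A *tame function* is a sequence $f(\theta_n,\cdot)$ with $f$ definable. A *tame scalar* is a tame function with no spatial variable. We suppress $n$ and set undefined quotients and derivatives to zero. Tame functions are closed under arithmetic, differentiation and evaluation at rational points.

**Lemma B.2 (Dimension of the codes).** *Every finite tuple $\sigma$ from $S$ has $\dim\sigma\le P$. If some tame scalar tends to infinity, then $\dim\sigma\le P-1$.*

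*Proof.* The codes of finitely many limits are definable from the code of the limit of the product family, which has dimension at most $P$. If $\xi(\theta_n)\to\infty$, include the factor $\{1/(1+|\xi(\theta)|)\}$. Its limit is $\{0\}$, so the limit of the product lies outside the product family. Theorem B.1 then gives $P-1$. ∎

### B.2 Convergence Near a Generic Point

*Near $z$* means on a neighborhood independent of $n$, for all large $n$. *Smooth convergence* means that, for each $r$, there is $C^r$ convergence on some neighborhood of $z$.

**Lemma B.3 (Generic convergence).** *Let $z$ be generic in $\mathbb R^N$ over $S$, and let $f$ be tame. For each $r$, near $z$ the function $f$ is $C^r$ and has a constant sign in $\{-,0,+\}$, independent of $n$. Moreover, either $|f|\to\infty$ uniformly near $z$, or $f$ converges smoothly to an $S$-definable function.*

*Proof.* Let $X_\theta$ be a definable family of sets of dimension below $N$. Take closures, intersect with a large integer cube around $z$, and add a corner of the cube. The limit along $\theta_n$ is compact, $S$-definable and of dimension below $N$, so it misses $z$. Hence a fixed ball around $z$ eventually misses $X_{\theta_n}$.

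Apply this to the non-$C^r$ locus of $f$ and to the boundaries of its sign sets. The sign at a rational point converges, and so is eventually constant. This proves the first assertion.

Next take the closure of the graph of $f/(1+|f|)$ over the cube. Its limit is $S$-definable and has dimension at most $N$. By cell decomposition, over a ball around $z$ this limit is a finite disjoint union of continuous graphs. The approximating graphs are connected there, so only one limiting graph occurs, and convergence is uniform on a smaller ball.

By genericity, near $z$ the limit function is identically $\pm1$ or takes values in $(-1,1)$. Thus $f$ tends uniformly to $\pm\infty$ or to an $S$-definable function. In the second case, apply the same dichotomy to each partial derivative. The mean value theorem rules out an infinite limit, and induction gives smooth convergence. ∎

In particular, a tame function that is bounded near $z$ converges smoothly.

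### B.3 A Normal Form for All Readouts

**Lemma B.4 (Block normal form).** *Let $z$ be generic in $\mathbb R^N$ over $S$, and let $\phi_1,\dots,\phi_h$ be tame. There are finitely many tame functions $a_i$ and $G_{ij}$, with $a_i>0$ near $z$, such that:*

1. *Near $z$, the products $a_iG_{ij}$ are linear combinations of $\phi_1,\dots,\phi_h$ with tame scalar coefficients, and they have the same span.*
2. *Each $G_{ij}$ converges smoothly to a function $F_{ij}$. For fixed $i$, the Taylor series of the $F_{ij}$ at $z$ are linearly independent.*
3. *For $i\ne l$, $\|\nabla\log(a_i/a_l)\|\to\infty$ uniformly near $z$.*

*Proof.* We induct on $h$, for all $N$ and $z$ simultaneously. The case $h=0$ is empty. If $\phi_1$ vanishes near $z$, discard it. Otherwise we may divide by $|\phi_1|$ and assume $\phi_1=1$, restoring this factor in every $a_i$ at the end.

**Differentiation.** Choose $v\in\mathbb R^N$ generic over $S,z$. Apply the induction hypothesis at $(z,v)$ to the $h-1$ functions $w^\top\nabla\phi_j(x)$, $j\ge2$. This gives tame combinations $f_{ij}$ of the $\phi$'s with
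$$
w^\top\nabla f_{ij}(x)=a_i'(x,w)\,G_{ij}'(x,w).
$$
The limit of $G'_{i1}$ has a nonzero Taylor series, so by genericity it is nonzero at $(z,v)$. Hence $b_i:=\|\nabla f_{i1}\|$ is positive near $z$. The unit field $\nabla f_{i1}/b_i$ converges smoothly, and its limit at $z$ is not orthogonal to the generic vector $v$. Therefore
$$
\frac{a_i'}{b_i}=\frac{w^\top\nabla f_{i1}/b_i}{G'_{i1}}
$$
converges smoothly to a positive function.

Multiplication by such a factor preserves properties 2 and 3. By linearity in $w$, we obtain smooth limits
$$
\nabla f_{ij}/b_i\to\omega_{ij}
$$
whose Taylor series are independent for fixed $i$, and
$$
\|\nabla\log(b_i/b_l)\|\to\infty\qquad(i\ne l). \tag{4}
$$
On a ball around $z$, the $f_{ij}$ together with $1$ span the original space.

Call $i$ *slow* if $\nabla\log b_i$ is bounded near $z$, and *fast* if its norm tends to infinity. By Lemma B.3 these are the only possibilities. By (4), at most one index is slow.

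**Integration of a slow block.** Fix a rational $x_0$ close to $z$. The function $b_i/b_i(x_0)$ lies between two positive constants near $z$. Hence
$$
G_{ij}:=\frac{f_{ij}-f_{ij}(x_0)}{b_i(x_0)}
$$
is bounded and converges smoothly. The limiting gradients are the $\omega_{ij}$ times one positive function. So these $G_{ij}$ and the constant $1$ form a block with weight $a=1$ satisfying property 2. If no index is slow, the constant forms this block alone.

**Integration of a fast block.** Put $\kappa_i:=\|\nabla\log b_i\|$ and $a_i:=b_i/\kappa_i$. By Lemma B.3, $\kappa_i^{-1}\nabla\log b_i$ converges smoothly to a unit field $\nu_i$, and $1/\kappa_i\to0$ smoothly. Thus
$$
\nabla a_i=b_i\,(\nu_i+o(1)). \tag{5}
$$
Choose a rational $x_0$ close to $z$ such that $z-x_0$ points almost along $\nu_i(z)$. For $x$ near $z$, move at unit speed along the segment from $x_0$ to $x$. The derivative of $a_i$ is at least $b_i/2$, while that of $f_{ij}$ is at most $Cb_i$ in absolute value. Hence
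$$
|f_{ij}(x)-f_{ij}(x_0)|\le2C\,a_i(x).
$$
Therefore $G_{ij}:=(f_{ij}-f_{ij}(x_0))/a_i$ converges smoothly to some $F_{ij}$. Differentiating gives
$$
\frac{\nabla f_{ij}}{b_i}=G_{ij}\frac{\nabla a_i}{b_i}+\frac{\nabla G_{ij}}{\kappa_i},
\qquad\text{so}\qquad \omega_{ij}=F_{ij}\nu_i.
$$
Independence of the Taylor series of the $\omega_{ij}$ now gives property 2.

**Separation of the weights.** Property 1 holds by construction. For fast $i$, (5) gives $\nabla\log a_i=\kappa_i(\nu_i+o(1))$, which separates $a_i$ from the weight $1$.

Suppose $\nabla\log(a_i/a_l)$ were bounded for two fast indices. Then $\kappa_i/\kappa_l\to1$ uniformly, and hence smoothly. This would make $\nabla\log(b_i/b_l)$ bounded, contrary to (4). Lemma B.3 yields property 3. ∎

We call the limits
$$
\nu_{il}:=\lim\frac{\nabla\log(a_i/a_l)}{\|\nabla\log(a_i/a_l)\|}\qquad(i\ne l)
$$
the *switching normals*. They are $S$-definable unit fields near $z$. If one exists, evaluating its denominator at a nearby rational point gives a tame scalar tending to infinity.

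## C Proof of the Parameter–Recovery Tradeoff

In all upper-bound constructions, we first subtract a small positive constant from $q_k$. Then $q_k<0$ on $A_k\cup R_k$ and $q_k>0$ on $E_k$, and these inequalities survive small perturbations.

### C.1 The Matching Construction

Use parameters $\lambda\in\mathbb R$ and $t_1,\dots,t_J\in\mathbb R^{d-2}$. Put $n_i=(0,1,t_i)$, and take the features
$$
x^\alpha e^{j\lambda n_i^\top x},\qquad |\alpha|\le3,\quad j\in\{-1,0,1\},\quad i\le J.
$$

Fix the $i$-th prescribed class, drop its index, and choose $\tau\in(\varepsilon,\Delta)$. After a small perturbation of $q$ and $g$, some $\ell=g+\beta q$ has $\partial_1\ell=0$ and $\partial_2\ell\ne0$. Choose $n_i$ parallel to $\nabla\ell$. Replacing $g$ by $-g$ if necessary, assume $\beta\ge0$. Perturb $\tau$ so that no sample has $|g|=\tau$ or $|\ell|=\tau$.

We want a readout that is positive exactly at the samples in $\{q>0\}\cup\{|g|<\tau\}$. We have $g\ge\ell$ where $q<0$, and $g\le\ell$ where $q>0$. So the desired sign is that of
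$$
q\ \text{ if }\ell>\tau,\qquad \tau-g\ \text{ if }|\ell|<\tau,\qquad q(g^2-\tau^2)\ \text{ if }\ell<-\tau.
$$
With $\lambda'=\lambda/|\partial_2\ell|$, the readout
$$
e^{\lambda'(\ell-\tau)}q+(\tau-g)+e^{-\lambda'(\ell+\tau)}q(g^2-\tau^2)
$$
has these signs for all large $\lambda$. One $\lambda$ therefore serves all $J$ classes, proving Theorem 3.3(a). ∎

### C.2 Assembling Local Examples

Suppose we have functions $q_k,D_k$, radii $\varepsilon_k$, and disjoint parallelepipeds $\Omega_k$, with $q_k<0$ and $D_k>\varepsilon_k$ on $\Omega_l$ for $l\ne k$. Within $\Omega_k$, take nonempty finite sets
$$
A_k^\circ\subset\{q_k\le0,\ D_k>\varepsilon_k\},\quad
R_k^\circ\subset\{q_k\le0,\ D_k\le\varepsilon_k\},\quad
E_k^\circ\subset\{q_k>0\},
$$
where $A_k^\circ$ contains the vertices of $\Omega_k\cap\{q_k\le0\}$. Let $X$ be the union of all these sets, and put $A_k:=X\setminus(R_k^\circ\cup E_k^\circ)$.

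**Lemma C.1 (Assembly).** *These data form an instance. If $\gamma>0$ and $\operatorname{gain}_k(\Phi)\ge\gamma|R_k|/|A_k|$, then some readout $f$ satisfies $f\le0$ on $A_k^\circ$ and*
$$
|R_k^\circ\cap\{f>0\}|-|E_k^\circ\cap\{f\le0\}|\ \ge\ \gamma|R_k^\circ|. \tag{6}
$$

*Proof.* The halfspace $\{q_k\le0\}$ supports $A_k$. Every competitor it admits lies in $\operatorname{conv}A_k$, so it is optimal. The collections $R_k$ and $E_k$ consist of $K-1$ copies of $R_k^\circ$ and $E_k^\circ$. Every other competitor coincides with a target sample and is admitted under every representation. Take an optimal halfspace $\{f\le0\}$ after $\Phi$, and divide the change in the number of admitted competitors by $K-1$. ∎

### C.3 The Hard Instances

Fix the architecture and $\gamma,\eta$. Choose distinct unit vectors $z_1,\dots,z_K$, and put $q_k(x)=z_k^\top x-1$. Choose an affine $g_k$, with unit normal not parallel to $z_k$, that vanishes at $z_k$ and at no other $z_l$. Put $D_k=|g_k|$ and $Z_k=\{q_k=g_k=0\}$.

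Perturb the triples $(z_k,q_k,g_k)$ slightly, keeping $z_k\in Z_k$. We can arrange that each $Z_k$ is the graph of an affine map $\mathbb R^{d-2}\to\mathbb R^2$, with coefficient vector $y_k$, and that
$$
\dim(y_1,\dots,y_K)=2(d-1)K. \tag{7}
$$

For class $k$, use affine coordinates $(q,w)\in\mathbb R\times\mathbb R^{d-1}$ centered at $z_k$, with $q=q_k$ and $w_1=g_k$. In these coordinates let $\Omega_k=[-\delta,\delta]^d$. For small $\delta$, the boxes are disjoint, and $q_k<0$ and $g_k\ne0$ on every other box.

For large $n$, give every tube the radius $\varepsilon=2^{-n^2}$. A *site* is a point of $3\varepsilon\mathbb Z^d\cap Z_k\cap\frac12\Omega_k$. Each site $\zeta$ carries $n$ *clusters*
$$
\zeta+\varepsilon\big(\{-2^{-j}\}\times\Gamma_n\big),\quad 1\le j\le n,
\qquad \Gamma_n:=n^{-1}\mathbb Z^{d-1}\cap[-1,1]^{d-1}.
$$
Choose the local samples as follows.

- $R_k^\circ$ is the union of the clusters.
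- $A_k^\circ$ is an $\varepsilon^2$-dense finite subset of $\Omega_k\cap\{q\le0,\ |w_1|\ge\varepsilon/\eta\}$ that includes the required vertices.
- $E_k^\circ\subset\Omega_k\cap\{q>0\}$ has more than $|R_k^\circ|$ points within distance $\varepsilon^2$ of each point of that region.

Lemma C.1 gives a slab instance of ratio at most $\eta$.

Suppose none of these instances satisfies Theorem 3.3(b). Along a subsequence, there are then parameters $\theta_n$ and a fixed set $\mathcal K$ of $J+1$ classes that attain the fraction $\gamma$ of their gains. Pass to the diagonal subsequence of Appendix B, with its set $S$. Switching normals will refer to the span of $1$ and the coordinates of $\Phi_{\theta_n}$.

### C.4 Recovery Forces a Switch Along the Ridge

**Lemma C.2 (Ridge constraint).** *For each $k\in\mathcal K$, there is a point $z$, generic in $Z_k$ over $S,y_k$, such that one of the following holds:*

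*(i) $z$ is not generic in $\mathbb R^d$ over $S$;*

*(ii) $z$ is generic in $\mathbb R^d$ over $S$, and some switching normal at $z$ is orthogonal to $Z_k$.*

*Proof.* Drop $k$, and let $f_n$ be the readouts from Lemma C.1. By (6), $f_n$ is positive on at least a fraction $\gamma$ of $R^\circ$. It is nonpositive on at most $|R^\circ|$ points of $E^\circ$, so it is positive on an $\varepsilon^2$-dense subset of $\Omega\cap\{q>0\}$.

**Locating the recoveries.** Call a cluster *good* if $f_n>0$ on at least a fraction $\gamma/3$ of its points. Call a site *good* if at least a fraction $\gamma/3$ of its clusters are good. Then at least a fraction $\gamma/3$ of the sites are good.

Along a subsequence, the sets of good sites converge in the Hausdorff metric to a compact $Y\subset Z$. The cubes of side $3\varepsilon$ in $Z$ centered at good sites have total measure bounded below, and they eventually lie in any neighborhood of $Y$. So $Y$ has positive measure in $Z$.

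Choose a density point $z$ of $Y$ that is generic in $Z$ over $S,y$. Suppose that both (i) and (ii) fail.

**Isolating one block.** Apply Lemma B.4 at $z$. Choose a direction $e$ parallel to $Z$ with $e^\top\nu_{il}(z)\ne0$ for all $i\ne l$. Choose $r$ such that, in each block, the degree-$r$ Taylor polynomials of the $F_{ij}$ at $z$ are independent. On a sufficiently small ball $U\subset\Omega$ around $z$, the normal form holds and:

- the degree-$r$ Taylor polynomials remain independent at every point;
- $G_{ij}\to F_{ij}$ in $C^{r+1}$;
- the fields defining $\nu_{il}$ converge uniformly, and $|e^\top\nu_{il}|$ is bounded away from zero;
- every partial derivative of $a_i/a_l$ of order at most $r+2$ has constant sign.

On $U$, write $f_n=\sum_ic_ia_iG_i$, where $c_i\ge0$ and $G_i$ is a combination of the $G_{ij}$ with a unit coefficient vector. These coefficients need not be tame. Pass to a subsequence on which the unit vectors converge and the set of indices with $c_i>0$ is fixed. This set is nonempty, since $f_n$ is somewhere positive on $U$. Discard the other indices.

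By Fubini's theorem, some line parallel to $e$ meets $Y\cap U$ in infinitely many points. On its intersection with $U$, each function
$$
\psi_{il}:=\log\frac{c_ia_i}{c_la_l}\qquad(i\ne l)
$$
is strictly monotone and so has at most one zero. Pass to a subsequence on which each zero converges or is absent. Choose $z'\in Y\cap U$ on the line, different from the finitely many limits. After a further subsequence, each $\psi_{il}$ has a fixed sign on a fixed segment around $z'$.

Start at the endpoint of that segment where $|\psi_{il}|$ is smaller, and move straight to any point close to $z'$. The direction is close to $\pm e$, so $|\psi_{il}|$ increases at a rate tending to infinity. Hence $|\psi_{il}|\to\infty$ uniformly near $z'$. One block, say the first, therefore dominates:
$$
c_la_l/(c_1a_1)\to0\quad\text{uniformly near }z'\qquad(l\ne1).
$$

By the sign condition, every derivative of these ratios of order at most $r$ is convex or concave in each coordinate. Bounding its first derivatives by difference quotients, and iterating, gives convergence to zero in $C^{r+1}$ on a smaller neighborhood. Consequently
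$$
\tilde f_n:=f_n/(c_1a_1)
$$
converges in $C^{r+1}$ near $z'$, and its limit has a nonzero degree-$r$ Taylor polynomial at $z'$.

**Magnifying a good cluster.** Take good sites $\zeta_n\to z'$. Taylor's theorem gives, uniformly on bounded sets,
$$
\tilde f_n\big(\zeta_n+\varepsilon(q,w)\big)=\sum_{i=0}^r q^iT_{n,i}(w)+O(\varepsilon^{r+1}).
$$
Here the $T_{n,i}$ are polynomials of degree at most $r$, and their coefficient norms satisfy $\max_i\|T_{n,i}\|\ge c\,\varepsilon^r$ for some $c>0$.

Consider the numbers $2^{-ij}\|T_{n,i}\|$, $0\le i\le r$. Two nonzero ones are within a factor $2^{\sqrt n}$ of each other for at most $2\sqrt n+1$ integers $j$. The site has at least $\gamma n/3$ good clusters. For large $n$, we can therefore choose a good cluster $j_n$ at which one of these numbers, $\mu_n$, exceeds all the others by a factor $2^{\sqrt n}$.

Since $\mu_n\ge c\,2^{-rn}\varepsilon^r$ and $\varepsilon=2^{-n^2}$, the remainder is $o(\mu_n)$. Along a subsequence,
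$$
\mu_n^{-1}\tilde f_n\big(\zeta_n+\varepsilon(2^{-j_n}q,w)\big)\ \longrightarrow\ q^iQ(w) \tag{8}
$$
uniformly on bounded sets, for a fixed $i$ and a nonzero polynomial $Q$.

In these coordinates the sample resolution is $O(2^n\varepsilon)\to0$. The preserved exclusions give $q^iQ(w)\ge0$ for all $q>0$, so $Q\ge0$ everywhere. The target samples give $q^iQ(w)\le0$ for $q<0$ and $|w_1|>1/\eta$, so $i$ is odd.

The chosen cluster is now $\{-1\}\times\Gamma_n$, where the limit (8) equals $-Q$. For every $t>0$, its points with $f_n>0$ eventually lie in $\{Q\le t\}$. The grids $\Gamma_n$ equidistribute in $[-1,1]^{d-1}$, and the measure of $\{Q\le t\}$ in that cube tends to zero with $t$. So the fraction of the cluster with $f_n>0$ tends to zero. This contradicts its being good. ∎

### C.5 Counting Parameters

Fix $k\in\mathcal K$, and take $z$ from Lemma C.2. We claim that some nonzero vector orthogonal to $Z_k$ is definable over $S,z$.

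In case (ii), it is the switching normal. In case (i), $z$ lies in an $S$-definable $C^1$ cell of dimension below $d$. Since $z$ is generic in $Z_k$ over $S,y_k$, this cell contains a relative neighborhood of $z$ in $Z_k$. A definably chosen normal to the cell at $z$ proves the claim.

The codimension-two flats through a given point and orthogonal to a given nonzero vector form a family of dimension $d-2$. Thus $\dim(y_k/S,z)\le d-2$, and (3) gives
$$
\dim(y_k/S)+(d-2)=\dim(y_k,z/S)\le\dim(z/S)+(d-2).
$$
Hence $\dim(y_k/S)\le d$, and $\dim(y_k/S)\le d-1$ in case (i).

Put $L=J+1$. Choose a finite tuple $\sigma$ from $S$ with $\dim(y_k/\sigma)=\dim(y_k/S)$ for all $k\in\mathcal K$. By (3) and (7),
$$
2(d-1)L\le\dim\sigma+\sum_{k\in\mathcal K}\dim(y_k/S).
$$
If case (i) holds for every class, the right side is at most $P+(d-1)L$. Otherwise a switching normal exists, and Lemma B.2 bounds the right side by $P-1+dL$. In both cases
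$$
P\ge(d-2)(J+1)+1.
$$
Since $J+1\le K$, this contradicts the definition of $J$. Theorem 3.3(b) follows. ∎

**Remark C.3 (Distinct samples).** Coinciding samples can be avoided at the cost of one extra class. Reverse the sign of each $q_k$ before choosing the samples, so that the other boxes lie in $\{q_k>0\}$. Use the classes $A_1^\circ,\dots,A_K^\circ$ and a background class $\bigcup_k(R_k^\circ\cup E_k^\circ)$.

For $k\le K$, the admitted competitors are exactly $R_k^\circ$, and the gain assumption still implies (6). So at most $J$ of these classes attain the fraction $\gamma$. For large $n$, the convex hull of the background class contains a point of $A_1^\circ$. A generic hyperplane through that point supplies the background class with a tube of radius zero.

## D Proofs of the Width Bounds

Strict signs on finitely many samples survive small changes of the weights. When $h\ge d$, we can therefore always perturb the affine map to make it injective.

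### D.1 Simulating Exponential Polynomials

Let $\mathcal P_r$ be the space of polynomials on $\mathbb R^d$ of degree at most $r$.

**Lemma D.1 (Simulation).** *Let $\rho$ be GELU or SiLU. Let $f_1,\dots,f_K\in\sum_ie^{\omega_i^\top x}\mathcal P_{r_i}$, where some $\omega_i=0$. On any finite set, their nonzero signs are reproduced by readouts of one $\rho$-layer of width $\sum_i\binom{d+r_i}{d}-1$.*

*Proof.* In each polynomial factor, replace $x_j$ by $(e^{tx_j}-1)/t$. For small $t>0$, the nonzero signs are unchanged. The new functions are combinations of exponentials with frequencies $\omega_i+t\alpha$, $|\alpha|\le r_i$. The zero frequency is supplied by the readout bias.

Each remaining exponential is a pointwise limit of multiples of one neuron. Indeed, as $t\to-\infty$, SiLU is asymptotic to $te^t$ and GELU to $-e^{-t^2/2}/\sqrt{2\pi}$. Hence, as $b\to\infty$,
$$
\frac{\rho(u-b)}{\rho(-b)}\to e^u\quad\text{for SiLU},\qquad
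\frac{\rho(u/b-b)}{\rho(-b)}\to e^u\quad\text{for GELU}.
$$
Taking $b$ large completes the proof. ∎

### D.2 One Neuron per Class and a Common Block

We follow Barvinok's argument to replace each tube by a polynomial. Choose $r\ge1$ with $N:=\binom{d+r}{d}\le4^r$. The choice $r=d$ always works, and $r=1$ works for $d=3$.

Fix a class. Let $\mathcal C\subset\mathcal P_r$ be the convex hull of the polynomials $\pm(\sum_j\sigma_jg_j)^r$, $\sigma\in\{\pm1\}^m$. Then $D(x)^r=\max_{p\in\mathcal C}p(x)$. By John's theorem, the symmetric body $\mathcal C$ contains an ellipsoid $\mathcal E=\{\sum_it_ip_i:\|t\|_2\le1\}$ with $\mathcal C\subseteq\sqrt N\,\mathcal E$. Thus $Q:=\sum_ip_i^2$ satisfies
$$
Q\le D^{2r}\le4^rQ.
$$
So $Q\le\varepsilon^{2r}$ on $R$, while $Q\ge(\Delta/2)^{2r}>\varepsilon^{2r}$ on $A$.

Choose $\tau$ strictly between these bounds. For large $\lambda$, the function
$$
\tau-Q+e^{\lambda q}
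$$
is negative on $A$ and positive on $R\cup E$. The $K$ classes together use $\mathcal P_{2r}$ and $K$ exponentials. Lemma D.1 gives width $K+\binom{d+2r}{d}-1$, as claimed. ∎

### D.3 Constant Width in the Plane

Write points as $(x,y)$, and fix a class with $\varepsilon<\Delta/2$.

**Lemma D.2 (A separating trapezoid).** *Some closed trapezoid with two vertical sides contains $R$ in its interior and misses $A$.*

*Proof.* Enlarge $\operatorname{conv}R$ to a smooth, strictly convex body $C$ that contains $R$ in its interior and on which $D<\Delta/2$. An affine change preserving vertical lines puts its leftmost and rightmost points at $(\pm1,0)$.

Let $u(x)$ be the upper boundary of $C$. Since $u'$ decreases from $+\infty$ to $-\infty$, some $t\in(-1,1)$ satisfies $u'(t)=tu(t)/(1+t^2)$. The tangent there is $y=u(t)(1+tx)/(1+t^2)$. With $\mu=(1+t)/(1+t^2)$, its point at $x=1$ is the affine combination
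$$
\mu\,(t,u(t))+\Big(1-\frac{\mu(1+t)}2\Big)(1,0)-\frac{\mu(1-t)}2(-1,0).
$$
The first two coefficients are nonnegative, so the absolute values of all three sum to $1+\mu(1-t)\le2$. The triangle inequality gives $D<\Delta$ at this point.

The same calculation applies at $x=-1$ and to the lower boundary. The two tangents and the lines $x=\pm1$ bound a trapezoid containing $C$. By convexity, $D<\Delta$ throughout it. ∎

Return to the original coordinates, and write the trapezoid as $x_1\le x\le x_2$, $L^-(x)\le y\le L^+(x)$. After a perturbation, a positive rescaling of $q$, and possibly a reflection in $y$, we have $q=y-L(x)$. Perturb further so that no sample lies on these lines or on a strip boundary used below.

Consider the union of $\{q>0\}$ with the trapezoid. On the samples, it is the positive set of:

- $q$, where $x\notin(x_1,x_2)$ or $L<L^-$;
- $y-L^-$, where $x\in(x_1,x_2)$ and $L^-<L<L^+$;
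- $q\,(y-L^-)(y-L^+)$, where $x\in(x_1,x_2)$ and $L>L^+$.

The quotient $(L-L^-)/(L^+-L^-)$ is monotone on $[x_1,x_2]$. After merging equal neighbors, the polynomials on successive vertical strips therefore form a subsequence of
$$
q,\quad y-L^-,\quad q(y-L^-)(y-L^+),\quad y-L^-,\quad q.
$$
Label the strips by consecutive integers in $\{-2,\dots,2\}$, giving the cubic the label $0$ if it occurs. Call their polynomials $p_j$.

If strips $j$ and $j+1$ meet at $x=t_j$, choose constants with $\beta_{j+1}=\beta_j-t_j$. Then $jx+\beta_j$ is the unique largest of these affine functions inside strip $j$. For all large $\lambda$,
$$
\sum_je^{\lambda(jx+\beta_j)}p_j(x,y)
$$
has the required signs. With a common $\lambda$, the functions for all classes lie in
$$
\mathcal P_3+\sum_{j\in\{\pm1,\pm2\}}e^{j\lambda x}\mathcal P_1,
$$
a space invariant under reflection in $y$. Lemma D.1 gives width $10+4\cdot3-1=21$, completing the proof of Theorem 3.4. ∎

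### D.4 ReLU Layers

**Upper bound.** Choose $\tau_k\in(\varepsilon_k,\Delta_k)$. For large $\lambda$, class $k$ is recovered by
$$
\tau_k-D_k+\lambda\rho(q_k)=\tau_k-2\sum_j\rho(g_{k,j})+\sum_jg_{k,j}+\lambda\rho(q_k).
$$
The nonlinear terms use $M+K$ neurons. The linear parts of the $K$ functions $\sum_jg_{k,j}$ span a space of dimension at most $\min\{K,d\}$. On the samples, each basis element is supplied by one neuron with a large positive bias.

**Lower bound for general tubes.** It suffices to work in the plane, since the examples embed in $\mathbb R^d$. Choose $q_k$, $g_k$ and the boxes as in Appendix C.3.

With $m_k\ge2$ equally spaced normal lines and a common center, $C_k=\{D_k\le\varepsilon_k\}$ is a regular $2m_k$-gon. Place it in the interior of $\Omega_k$ so that the line $q_k=0$ crosses two edges and exactly one vertex has $q_k>0$. Call the $2m_k+1$ vertices of $C_k\cap\{q_k\le0\}$ *corners*. Near each corner, $C_k\cup\{q_k>0\}$ is a sector whose angle lies in $(0,2\pi)$ and differs from $\pi$. Translate the $K$ configurations slightly and independently so that no three corners are collinear.

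Choose $A_k^\circ,R_k^\circ,E_k^\circ$ to be $1/n$-dense in their permitted regions, and apply Lemma C.1 with $\gamma=1$. If width $h$ achieves (2) for every $n$, there are readouts that are nonpositive on $A_k^\circ$ and positive on $R_k^\circ\cup E_k^\circ$. Along a subsequence, the break line of each neuron converges, is absent, or leaves every bounded set.

Suppose a corner lies on none of the limiting lines. On a fixed disc around it, the readouts of its class are eventually nonzero affine functions. Normalize them and pass to a limit. This gives a nonzero affine function that is nonnegative on the sector and nonpositive on its complement in the disc, which is impossible.

Thus at most $h$ lines cover all $2M+K$ corners. Each line covers at most two, so $h\ge M+K/2$.

**Lower bound for slabs.** Repeat the argument with $D_k=|g_k|$ and $\varepsilon_k=0$. Suppose a relative interior point of the segment $\Omega_k\cap\{g_k=0,\ q_k\le0\}$ lies on no limiting line. We obtain a nonzero affine function that is nonpositive on a disc and nonnegative at its center, which is again impossible.

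Each of the $K$ distinct lines $\{g_k=0\}$ is therefore a limiting line. Hence $h\ge K$, completing the proof of Theorem 3.5. ∎
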